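# LOOKAHEAD WITH MOMENTUM REACHES STATIONARY POINTS FASTER THAN ITS BASE OPTIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang et al. [2020] showed that Lookahead with SGD inner steps reaches expected gradient norm $\mathcal O(K^{-1/4})$ in $K$ iterations on smooth non-convex functions, provided the inner loop is short relative to the learning rate. We extend their bound to inner steps with momentum, and show that enough momentum permits any fast learning rate and any inner loop length. When the Hessian is Lipschitz, we improve the rate to $\mathcal O(K^{-6/23})$ for the unmodified algorithm, and to $\mathcal O(K^{-2/7})$ when the inner steps are clipped. In contrast, under every constant choice of hyper-parameters, the iterates of momentum SGD and of Lookahead without momentum have worst-case rate $\Omega(K^{-1/4})$. Lookahead is therefore polynomially faster than the optimizer it wraps.

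***Index Terms***— Lookahead, momentum, stochastic non-convex optimization, lower bounds.

## 1. INTRODUCTION

Training a neural network amounts to minimizing a non-convex loss $f:\mathbb R^d\to\mathbb R$ from noisy gradients. At iteration $k$ the optimizer queries a point $x_k$ and receives $g_k=\nabla f(x_k)+\xi_k$. Given the history $\mathcal F_k$, the noise is assumed to satisfy

$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\xi_k\|^2\mid \mathcal F_k]\le\sigma^2. \tag{1}$$

For $L$-smooth $f$, stochastic gradient descent (SGD) reaches expected gradient norm $\mathcal O(K^{-1/4})$ in $K$ iterations [1]. No method has a better worst-case rate without further assumptions [2].

Lookahead [3] takes $\tau$ steps of a base optimizer with learning rate $\gamma$, then keeps a fraction $\alpha$ of the displacement. Wang et al. [4] analyzed it with SGD as the base optimizer. Write $\Delta$ for the initial optimality gap and $y_k$ for the interpolated iterates defined in Section 3. Under the condition

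$$\alpha\gamma L+(1-\alpha)^2\gamma^2L^2\tau(\tau-1)\le 1, \tag{2}$$

they proved

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(y_k)\|^2\le\frac{2\Delta}{\alpha\gamma K}+\alpha\gamma L\sigma^2+(1-\alpha)^2\gamma^2L^2\sigma^2(\tau-1). \tag{3}$$

The related non-convex analyses [5, 6, 7] give the same order of convergence. The bound in [5] allows general base optimizers, at the price of a bias term that must be estimated separately. Pushkin and Barba [7] point out that these guarantees show no gain over SGD, and that their own optimized bound is best when Lookahead is switched off. Khaled et al. [8] reach a similar conclusion about $\alpha<1$ for convex losses. The known benefits of Lookahead in minimization concern quadratic models [3, 9] or generalization [10, 11].

We show that a gain appears once the base optimizer has momentum. Our contributions are:

- a bound for every momentum value under the same condition (2), which equals (3) at zero momentum;
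- convergence for arbitrary $\gamma$ and $\tau\ge2$, with an error floor that depends on neither $\gamma$ nor $L$;
- the rates $K^{-6/23}$ and, with clipping, $K^{-2/7}$ when the Hessian is Lipschitz;
- a lower bound showing that neither momentum nor Lookahead alone improves on $K^{-1/4}$.

To our knowledge, this is the first worst-case rate separation between Lookahead and its base optimizer in non-convex minimization.

Other algorithms are already known to attain $K^{-2/7}$, and we do not claim a new oracle complexity. Fang et al. [12] obtain this rate, up to logarithms, by averaging SGD iterates. Cutkosky and Mehta [13] obtain it by combining normalization with the implicit gradient transport of Arnold et al. [14]; see also [15]. Our clipped result follows the argument of [13], after observing that Lookahead performs this transport by itself. Without clipping the steps are unbounded and that argument does not apply. Our main technical work is a Lyapunov function that averages $f$ along the inner loop, together with a spectral argument that turns a small momentum buffer into a small gradient.

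## 2. THE LOOKAHEAD OPTIMIZER

Algorithm 1 states Lookahead with momentum SGD as the base optimizer. As in [3], the momentum buffer is carried across synchronizations. The choice $\beta=0$ gives the method analyzed in [4], and $\alpha=1$ gives momentum SGD. In implementations that omit the factor $1-\beta$ from the buffer update, the learning rate is $(1-\beta)\gamma$.

> **Algorithm 1: Lookahead [3] with momentum SGD**
>
> **Input:** $z_0$; $\gamma>0$; $\alpha\in(0,1]$; $\beta\in[0,1)$; inner loop length $\tau$. Set $m_0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Set $x_{t,0}=z_t$.
> 2. For $l=0,\dots,\tau-1$ and $k=t\tau+l$, query $g_k$ at $x_k:=x_{t,l}$, and set $m_{k+1}=\beta m_k+(1-\beta)g_k$ and $x_{t,l+1}=x_{t,l}-\gamma m_{k+1}$.
> 3. Set $z_{t+1}=z_t+\alpha(x_{t,\tau}-z_t)$.

When $\beta$ is close to one, the buffer hardly changes during a round. The fast model then samples gradients on a segment that points ahead of the slow model. This damps oscillations in sharply curved directions without slowing progress in flat ones.

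## 3. CONVERGENCE ANALYSIS

Throughout, (1) holds, $\nabla f$ is $L$-Lipschitz, and $\Delta=f(z_0)-\inf f$ is finite. All iterates are then square integrable. Put

$$K=T\tau,\qquad \eta=\alpha\gamma,\qquad\kappa=1-\beta .$$

Following [4], we study $y_k=\alpha x_k+(1-\alpha)z_t$, where $t=\lfloor k/\tau\rfloor$. This sequence satisfies $y_{t\tau}=z_t$ and

$$y_{k+1}=y_k-\eta m_{k+1},\qquad x_k-y_k=-(1-\alpha)\gamma\sum_{j=t\tau+1}^{k}m_j. \tag{4}$$

The symbols $\lesssim$ and $C$ denote universal constant factors, and $c>0$ is a sufficiently small universal constant. No bound depends on $d$.

### 3.1. Main Results

We begin by showing that condition (2) suffices for every momentum value. All proofs are in Section 3.2.

**Theorem 1** (Any momentum). *If (2) holds, then for every $\beta\in[0,1)$,*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(y_k)\|^2\le\frac{2\Delta}{\eta K}+\frac{8\beta L\Delta}{\kappa K}+(1+7\beta)\eta L\sigma^2+(1-\alpha)^2\gamma^2L^2\sigma^2(\tau-1)\min\{1,\kappa\tau\}.$$

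At $\beta=0$ this is exactly (3). For large $\beta$, condition (2) can be dropped. Define

$$h=\gamma\tau,\qquad \Lambda=1+Lh,\qquad \theta=\frac{\kappa\tau}{\alpha},\qquad S=\frac{\Delta}{\eta K}+\kappa\sigma^2 .$$

**Theorem 2** (Any fast learning rate). *Suppose that*

$$\tau\ge2,\qquad \alpha\le\theta\le c/\Lambda^2. \tag{5}$$

*Then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(y_k)\|^2\lesssim\frac S\theta=\frac{\Delta}{\kappa\gamma\tau K}+\frac{\alpha\sigma^2}{\tau}.$$

Fix any $\gamma$ and $\tau\ge 2$, and take $\alpha=K^{-1/2}$ and $\theta=c/\Lambda^2$. For large $K$ the bound is $\mathcal O(K^{-1/2})$. By comparison, (2) fails when $(1-\alpha)\gamma\tau L$ is large, and the last term of (3) does not vanish as $\alpha\to0$. Letting $\gamma\tau L$ grow with $K$ is what yields a faster rate.

**Theorem 3** (Faster convergence of unmodified Lookahead). *Suppose that $\nabla^2f$ is $\rho$-Lipschitz in operator norm, (5) holds, and $K\ge1/(\kappa\theta)$. Then*

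$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(y_k)\|\lesssim\sqrt{\frac{\Delta}{\eta K}}+\sigma\sqrt{\frac\alpha\tau}+\rho\Big(\frac\eta\kappa\Big)^2S. \tag{6}$$

*In particular, fix $\tau\ge2$ and set*

$$\gamma=\frac{K^{1/23}}{L\tau},\qquad \alpha=\tau K^{-12/23},\qquad 1-\beta=\frac c4K^{-14/23}.$$

*For all sufficiently large $K$ the conditions hold, and the bound is at most*

$$C\Big(\sqrt{L\Delta}+\sigma+\frac{\rho\Delta}{L}\Big)K^{-6/23}+C\,\frac{\rho\sigma^2}{L^2}K^{-8/23}.$$

Thus a uniformly sampled iterate has expected gradient norm at most $\varepsilon$ after $\mathcal O(\varepsilon^{-23/6})$ iterations, whereas (3) gives $\mathcal O(\varepsilon^{-4})$. The exponent improves further if the base optimizer clips its steps. Let $\Pi_b$ be the projection onto the ball of radius $b$ about the origin.

**Theorem 4** (Clipped inner steps). *Suppose that $\nabla^2f$ is $\rho$-Lipschitz and the inner step is $x_{t,l+1}=x_{t,l}-\gamma\Pi_b(m_{k+1})$. If $\tau\ge2$, $\alpha=\kappa(\tau-1)/2$ and $\kappa\tau\Lambda^2\le c$, then*

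$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(y_k)\|\lesssim\frac{\Delta}{\eta bK}+b+\sigma\sqrt\kappa+\rho h^2b^2+\frac{\sqrt{L\Delta}}{\kappa K}.$$

*For fixed $\tau$ and positive $\Delta,\sigma,\rho$, the choices $b=(\Delta\sigma^2\sqrt\rho/K)^{2/7}$, $\kappa=b^2/\sigma^2$ and $h=(\rho b)^{-1/2}$ are admissible for large $K$. They give the bound $Cb=\mathcal O(K^{-2/7})$.*

Our last result shows that Theorem 3 needs both Lookahead and momentum. Drori and Shamir [16] proved a lower bound of this order for SGD on quadratics.

**Theorem 5** (Lower bound). *Let $\lambda=1/(8\sqrt K)$, $f(u_1,u_2)=(u_1^2+\lambda u_2^2)/2$ and $z_0=(1,\lambda^{-1/2})$. Let the noise be i.i.d. standard Gaussian in the first coordinate and zero in the second, so that $L=\Delta=\sigma=1$ and $\rho=0$. If $\alpha=1$, or $\tau=1$, or $\beta=0$, then for all values of the remaining hyper-parameters Algorithm 1 satisfies*

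$$\min_{0\le k\le K}\mathbb E\|\nabla f(y_k)\|\ge\tfrac16K^{-1/4}.$$

### 3.2. Proofs of Main Theorems

#### Proof of Theorem 1

Write $p_k=\nabla f(x_k)$, $\bar p_k=\nabla f(y_k)$ and $M_k=\mathbb E\|m_k\|^2$. Set

$$M=\sum_{k=1}^KM_k,\qquad \Gamma=\sum_{k<K}\mathbb E\|p_k\|^2,\qquad \ell^2=\tfrac12(1-\alpha)^2\gamma^2L^2\tau(\tau-1).$$

Condition (2) reads $\eta L+2\ell^2\le1$. For any sequence $(u_j)$, Cauchy–Schwarz gives

$$(1-\alpha)^2\gamma^2L^2\sum_{k<K}\Big\|\sum_{j=\tau\lfloor k/\tau\rfloor+1}^ku_j\Big\|^2\le\ell^2\sum_{j=1}^K\|u_j\|^2. \tag{7}$$

By (4), it follows that $\sum_{k<K}\mathbb E\|p_k-\bar p_k\|^2\le\ell^2M$.

We first bound $M$. Since $\kappa p_k=m_{k+1}-\beta m_k-\kappa\xi_k$,

$$\mathbb E\langle p_k,m_{k+1}\rangle\ge M_{k+1}+\frac{\beta}{2\kappa}(M_{k+1}-M_k)-\kappa\sigma^2 .$$

Smoothness gives

$$f(y_{k+1})\le f(y_k)-\eta\langle\bar p_k,m_{k+1}\rangle+\tfrac12L\eta^2\|m_{k+1}\|^2. \tag{8}$$

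Summing (8) and using the two preceding estimates, we get

$$(1-\ell-\eta L/2)M+\frac\beta{2\kappa}M_K\le\frac\Delta\eta+\kappa\sigma^2K .$$

The coefficient of $M$ is at least $\frac12-\ell+\ell^2\ge\frac14$. Hence

$$M+\frac{\beta}{2\kappa}M_K\le4\Big(\frac\Delta\eta+\kappa\sigma^2K\Big). \tag{9}$$

Next let $\Phi_k=\mathbb E[f(y_k)-(\eta\beta/\kappa)\langle\bar p_k,m_k\rangle]$. This is the first-order approximation of $f$ at the usual auxiliary point of momentum analyses (see, e.g., [17]). We have $\langle\bar p_{k+1},m_{k+1}\rangle\ge\langle\bar p_k,m_{k+1}\rangle-L\eta\|m_{k+1}\|^2$, so (8) yields

$$\Phi_{k+1}\le\Phi_k-\eta\,\mathbb E\langle\bar p_k,p_k\rangle+L\eta^2\Big(\frac12+\frac\beta\kappa\Big)M_{k+1}.$$

Also $\Phi_0=f(z_0)$, and $\Phi_K\ge\inf f-\frac L2(\eta\beta/\kappa)^2M_K$ by smoothness. Summing and applying (9),

$$2\sum_{k<K}\mathbb E\langle\bar p_k,p_k\rangle\le\frac{2\Delta}\eta+\eta LM+\frac{8\beta L\Delta}{\kappa}+8\beta\eta L\sigma^2K. \tag{10}$$

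Convexity of the squared norm gives $M_{k+1}\le\beta M_k+\kappa\mathbb E\|p_k\|^2+\kappa^2\sigma^2$. Therefore $M\le\Gamma+\kappa\sigma^2K$.

Finally, split $m_j=m_j'+m_j''$ into the moving averages of the $p_i$ and of the $\xi_i$. The same convexity argument gives $\sum_{j=1}^K\mathbb E\|m_j'\|^2\le\Gamma$. A sum of $l\le\tau$ consecutive terms $m''_j$ equals $\sum_iw_i\xi_i$, with deterministic weights $0\le w_i\le\min\{1,\kappa\tau\}$ and $\sum_i w_i\le l$. Its second moment is thus at most $l\sigma^2\min\{1,\kappa\tau\}$. By (4) and (7),

$$\sum_{k<K}\mathbb E\|p_k-\bar p_k\|^2\le2\ell^2\Gamma+K(1-\alpha)^2\gamma^2L^2\sigma^2(\tau-1)\min\{1,\kappa\tau\}.$$

Insert this bound and (10) into the identity $\|\bar p_k\|^2=2\langle\bar p_k,p_k\rangle-\|p_k\|^2+\|p_k-\bar p_k\|^2$. The total coefficient of $\Gamma$ is $\eta L+2\ell^2-1\le0$, and $\kappa+8\beta=1+7\beta$. ∎

#### Proof of Theorem 2

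Put

$$\delta=\kappa\tau=\alpha\theta,\qquad a=\alpha h,\qquad \bar h=\frac{\gamma(\tau-1)}2\in\Big[\frac h4,\frac h2\Big],\qquad\sigma_*^2=\frac{\alpha\sigma^2}\tau=\frac{\kappa\sigma^2}{\theta}.$$

Then $\delta h=\theta a$. By (5), each of $\alpha\Lambda^2$, $aL$ and $\delta\Lambda$ is at most $c$. For round $t$, define $v_t=m_{t\tau}$, $q_t=\nabla f(z_t)$, and

$$G_t=\frac1\tau\sum_{l=0}^{\tau-1}\nabla f(z_t-\gamma lv_t),\qquad\zeta_t=\frac1\tau\sum_{l=0}^{\tau-1}\xi_{t\tau+l},\qquad e_t=\frac1\tau\sum_{l=1}^{\tau}\|m_{t\tau+l}-v_t\|.$$

Let $\mathbb E_t$ denote expectation given the start of round $t$. Then $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le\sigma^2/\tau$. We drop the index $t$ when possible and mark the next round by a superscript $+$.

*Step 1: one round.* Since $\|x_{t,l}-(z-\gamma lv)\|\le he$, we have

$$z^+=z-a(v+e'),\qquad v^+=v+\delta(G-v+\zeta+e''), \tag{11}$$

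with $\|e'\|\le e$ and $\|e''\|\le\Lambda e$. Let

$$\bar e=\max_{l\le\tau}\big(\mathbb E_t\|m_{t\tau+l}-v\|^2\big)^{1/2},\qquad N=\|G\|+\Lambda\|v\|+\frac{\sigma}{\sqrt\tau},\qquad Y^2=\|v\|^2+\theta\|G\|^2 .$$

The conditional $L^2$ norms of $e$ and $v^+-v$ are at most $\bar e$. Within the round, that of $\nabla f(x_k)-m_k$ is at most $\|G\|+\Lambda\|v\|+\Lambda\bar e$. Summing the increments $\kappa(\nabla f(x_k)-m_k+\xi_k)$ gives $\bar e\le\delta(N+\Lambda\bar e)$, so $\bar e\le2\delta N$.

Since $N^2\le3(Y^2/\theta+\sigma^2/\tau)$ and $\alpha\le\theta$, we obtain

$$\delta N^2\le3(\alpha Y^2+\kappa\sigma^2),\qquad\mathbb E_t(\Lambda e/\theta)^2\le4\alpha^2\Lambda^2N^2\lesssim Y^2+\sigma_*^2. \tag{12}$$

*Step 2: a Lyapunov function.* With $\nu=a-\delta\bar h\in[a/2,a]$, define

$$V(z,v)=\frac1\tau\sum_{l=0}^{\tau-1}f(z-\gamma lv)+\frac{\nu}{2\delta}\|v\|^2 .$$

The first term has gradient $G$ in $z$ and gradient $-(\bar hG+D)$ in $v$, where

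$$D=\frac1\tau\sum_{l=0}^{\tau-1}(\gamma l-\bar h)\big(\nabla f(z-\gamma lv)-\nabla f(z)\big),\qquad\|D\|\le Lh^2\|v\|.$$

By smoothness,

$$V^+-V\le\langle G,z^+-z\rangle+\Big\langle\frac\nu\delta v-\bar hG-D,\;v^+-v\Big\rangle+L\|z^+-z\|^2+\Big(Lh^2+\frac{\nu}{2\delta}\Big)\|v^+-v\|^2 .$$

Substitute (11) and apply $\mathbb E_t$. The multiples of $\langle G,v\rangle$ cancel by the choice of $\nu$. The leading part is $-\nu\|v\|^2-\delta\bar h\|G\|^2\le-aY^2/4$, and

$$\frac{\mathbb E_tV^+-V}{a}\le-\frac{Y^2}4+\theta\Lambda\|v\|(\|G\|+\|v\|)+2aL\|v\|^2+2N\bar e+\Big(2aL+\frac{Lh}{\alpha}+\frac1{2\delta}\Big)\bar e^2 .$$

By (5), the second and third terms total at most $4\sqrt c\,Y^2$. Since $Lh/\alpha=\theta Lh/\delta\le1/\delta$, the last two are at most $C\delta N^2$. For small $c$, (12) therefore gives

$$\mathbb E_tV^+\le V-\tfrac a8Y^2+Ca\kappa\sigma^2 .$$

*Step 3: summation.* For use in the next proof, continue the run to $3T$ rounds, and write $[u]=\frac1T\sum_{t<3T}\mathbb Eu_t$. We have $V_0=f(z_0)$, $V\ge\inf f$ and $aT=\eta K$, so $[Y^2]\lesssim S$. With (12) and $\|q-G\|\le Lh\|v\|$, this yields

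$$[\|v\|^2]+[(\Lambda e)^2]\lesssim S,\qquad[\|G\|^2]+[\|q\|^2]\lesssim \frac S\theta,\qquad[(\Lambda e/\theta)^2]\lesssim S+\sigma_*^2. \tag{13}$$

For $k$ in round $t$ we have $\|y_k-z_t\|\le a(\|v_t\|+e_t)$, and hence

$$\|\nabla f(y_k)\|\le\|q_t\|+\|v_t\|+e_t. \tag{14}$$

Theorem 2 follows from (13) and (14). ∎

#### Proof of Theorem 3

We keep the notation above and set $R=\eta/\kappa=a/\delta=h/\theta$. In (13), the bound on the gradient is worse than the bound on the buffer by a factor $1/\theta$. To close this gap we freeze the Hessian over a window of rounds, a device also used in [12, 18].

We will use Lenglart's inequality [19] in the following form. If a square-integrable martingale starts at zero and has final value $\mathcal M$ and predictable quadratic variation $\mathcal V$, then

$$\mathbb E|\mathcal M|^{1/2}\le\tfrac73\,\mathbb E\,\mathcal V^{1/4}. \tag{15}$$

Let $\epsilon\le1/2$ be a small universal constant, fixed at the end, and assume $c\le\epsilon^2$. Constants that depend on $\epsilon$ are written $C_\epsilon$. Put $n=\lceil1/(\epsilon\delta)\rceil$. The assumption on $K$ means $\delta\theta T\ge1$, so

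$$1/\epsilon\le n\delta\le2/\epsilon,\qquad n\le2\theta T/\epsilon\le T .$$

*Step 1: linearization.* Fix $s<T$. Let $J=\{s,\dots,s+2n-1\}$, $H=\nabla^2f(z_s)$, and

$$r_s=\max_{s\le t\le s+2n}\big(\|z_t-z_s\|+h\|v_t\|\big).$$

For $t\in J$, the Hessian is within $\rho r_s$ of $H$ on the segments $[z_t,z_{t+1}]$ and $[z_t,z_t-hv_t]$. Thus (11) gives

$$\begin{aligned}q_{t+1}&=q_t+\delta(-RHv_t+A_t),\\ v_{t+1}&=v_t+\delta\big(q_t-(I+\bar hH)v_t+B_t+\zeta_t\big),\end{aligned} \tag{16}$$

where

$$\|A_t\|\le P_t,\qquad\|B_t\|\le\theta P_t,\qquad P_t:=\rho Rr_s\|v_t\|+\Lambda e_t/\theta .$$

To control $r_s$, note that (11) also gives

$$\max_t\|z_t-z_s\|\le R\delta\sum_{t\in J}(\|v_t\|+e_t),$$

$$\max_t\|v_t\|\le\|v_s\|+\delta\sum_{t\in J}(\|G_t\|+\|v_t\|+\Lambda e_t)+\max_{t\in J}\Big\|\delta\sum_{j=s}^t\zeta_j\Big\| .$$

By Doob's inequality, the last term has second moment at most $8n\delta^2\sigma^2/\tau\le C_\epsilon\kappa\sigma^2$. Cauchy–Schwarz, (13) and $h^2/\theta\le R^2$ then yield

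$$\frac1T\sum_{s<T}\mathbb Er_s^2\le C_\epsilon R^2S .$$

Define

$$U_s=\frac1n\sum_{t\in J}\big(\|v_t\|^2+P_t^2+\alpha\|\zeta_t\|^2\big),\qquad Z_s=\mathbb E\sqrt{U_s}+\sum_{j=0}^2\mathbb E\|v_{s+jn}\|+\sigma_* .$$

The part of $\sqrt{U_s}$ that involves $\rho$ is $\rho Rr_s(\frac1n\sum_J\|v_t\|^2)^{1/2}$. Applying Cauchy–Schwarz to this product, and (13) to all terms, we get

$$\frac1T\sum_{s<T}Z_s\le C_\epsilon\big(\sqrt S+\sigma_*+\rho R^2S\big). \tag{17}$$

*Step 2: two scalar identities.* Consider one coordinate in an eigenbasis of $H$, with eigenvalue $\lambda\in[-L,L]$. In this step $q,v,A,B,\zeta$ denote components along that coordinate. Set

$$w=R|\lambda|,\qquad\mu=1+\bar h|\lambda|,\qquad W=q^2+wv^2 .$$

By (5),

$$\bar h^2\lambda^2\le\theta Lh\,w\le cw,\qquad w/\mu\le4/\theta,\qquad\delta w\le aL\le c. \tag{18}$$

Write (16) as $q^+=q+\delta I_1$ and $v^+=v+\delta I_2$. Expanding gives

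$$\frac{q^+v^+-qv}{\delta}=q^2-R\lambda v^2+q\zeta+\mathrm{err}_1, \tag{19}$$

$$\frac{W^+-W}{2\delta\mu}=-wv^2+\frac w\mu v\zeta+\mathrm{err}_2\qquad\text{if }\lambda>0, \tag{20}$$

where

$$\mathrm{err}_1=-(1+\bar h\lambda)qv+qB+vA+\delta I_1I_2,\qquad\mathrm{err}_2=\frac{qA+wvB}{\mu}+\frac{\delta(I_1^2+wI_2^2)}{2\mu}.$$

Both errors satisfy

$$|\mathrm{err}_i|\lesssim\epsilon W+\epsilon^{-1}\big(v^2+A^2+B^2/\theta+\alpha\zeta^2\big). \tag{21}$$

Indeed, (18) gives $|\bar h\lambda qv|\le\sqrt c\,W$ and $w|vB|/\mu\le\epsilon wv^2+4B^2/(\epsilon\theta)$. Young's inequality handles $qv$, $qA$, $qB$ and $vA$. For the second-order terms, (18) gives $\delta I_1^2\lesssim cW+A^2$ and $I_2^2\lesssim W+v^2+B^2+\zeta^2$. The factors $\delta$ and $\delta w/\mu$ that multiply $I_2^2$ are at most $4\alpha\le4c$.

*Step 3: summing over the window.* Let

$$X=\frac1n\sum_{t\in J}\sum_{\text{coordinates}}W_t,\qquad Q_s=\Big(\frac1n\sum_{t=s}^{s+n-1}\|q_t\|^2\Big)^{1/2}.$$

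We form three sums of (19) and (20), each divided by $n$, and call their noise terms $\mathcal M_1,\mathcal M_2,\mathcal M_3$. By (21) and $1/(n\delta)\le\epsilon$, the error terms, the noise terms and the boundary terms of (19) are all bounded by a universal multiple of

$$\mathcal E=\epsilon X+\epsilon^{-1}U_s+\epsilon\sum_{j=0}^2\|q_{s+jn}\|\,\|v_{s+jn}\|+\sum_{i=1}^3|\mathcal M_i| .$$

First, $W=2q^2-(q^2-R\lambda v^2)$ if $\lambda>0$, and $W=q^2-R\lambda v^2$ otherwise. Summing (19) over $J$ with the corresponding signs gives

$$X\le2(Q_s^2+Q_{s+n}^2)+C\mathcal E. \tag{22}$$

Second, summing (19) over the second half of $J$ gives

$$Q_{s+n}^2\le\frac1n\sum_{t=s+n}^{s+2n-1}\sum_{\lambda>0}wv_t^2+C\mathcal E .$$

Third, sum (20) over $J$ with weights $\psi_t=(t-s+1)/n\in(0,2]$. Summation by parts shows that $\sum_J\psi_t(W_{t+1}-W_t)\ge-\frac1n\sum_JW_t$. Hence

$$\frac1n\sum_{t\in J}\psi_t\sum_{\lambda>0}wv_t^2\le\frac{X}{2n\delta}+C\mathcal E\lesssim\mathcal E .$$

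Since $\psi_t\ge1$ on the second half of $J$, the last two displays imply

$$Q_{s+n}^2\lesssim\mathcal E. \tag{23}$$

Each $\mathcal M_i$ has the form $\frac1n\sum_J\langle\phi_t,\zeta_t\rangle$, where $\phi_t$ is a Borel function of $H$ applied to $q_t$ or $v_t$. It is therefore a martingale sum. Since $(w/\mu)^2\le4w/\theta$, its predictable quadratic variation is at most $CX\sigma^2/(\theta n\tau)\le CX\sigma_*^2$. By (15) and Young's inequality,

$$\mathbb E|\mathcal M_i|^{1/2}\lesssim\sqrt\epsilon\,\mathbb E\sqrt X+\sigma_*/\sqrt\epsilon .$$

Consequently,

$$\mathbb E\sqrt{\mathcal E}\lesssim\sqrt\epsilon\,\mathbb E\Big[\sqrt X+\sum_{j=0}^2\|q_{s+jn}\|\Big]+\frac{Z_s}{\sqrt\epsilon}<\infty .$$

Insert (22). For small $\epsilon$, the resulting multiple of $\mathbb E\sqrt{\mathcal E}$ can be moved to the left side. With (23) we obtain

$$\mathbb EQ_{s+n}\lesssim\sqrt\epsilon\,\mathbb E\Big[Q_s+Q_{s+n}+\sum_{j=0}^2\|q_{s+jn}\|\Big]+\frac{Z_s}{\sqrt\epsilon}. \tag{24}$$

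*Step 4: averaging over windows.* Let $\bar Q=\frac1T\sum_{s<T}\mathbb EQ_s$ and $\bar q=\frac1T\sum_{t<T}\mathbb E\|q_t\|$. Suppose the index range of $\bar Q$ is shifted by $n$, or that of $\bar q$ by at most $2n$. By Cauchy–Schwarz and (13), the average changes by at most

$$C\sqrt{n/T}\,\sqrt{S/\theta}\le C_\epsilon\sqrt S .$$

Since $Q_s\ge\frac1n\sum_{t=s}^{s+n-1}\|q_t\|$, it follows that $\bar q\le\bar Q+C_\epsilon\sqrt S$. Averaging (24) over $s<T$ and using (17),

$$\bar Q\le C\sqrt\epsilon\,\bar Q+C_\epsilon\big(\sqrt S+\sigma_*+\rho R^2S\big).$$

Fix $\epsilon$ so that $C\sqrt\epsilon\le1/2$. Then $\bar q\lesssim\sqrt S+\sigma_*+\rho R^2S$. Together with (13), (14) and $S\le\Delta/(\eta K)+\sigma_*^2$, this proves (6).

For the stated hyper-parameters,

$$\Lambda\le2K^{1/23},\qquad\theta=\frac c4K^{-2/23},\qquad\eta=\frac{K^{-11/23}}L,\qquad R=\frac{4K^{3/23}}{cL}.$$

So $\theta\Lambda^2\le c$. For large $K$ we also have $\alpha\le\theta$ and $\kappa\theta K=(c/4)^2K^{7/23}\ge1$. Substitution into (6) gives the claimed rate. ∎

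#### Proof of Theorem 4

Define $\delta,a,\bar h,v_t,q_t,e_t,\zeta_t$ as before, and let $\omega_t=v_t-q_t$. The choice of $\alpha$ means that $a=\delta\bar h$. In particular, $aL\le\delta\Lambda\le c$.

Fix a round, and put $u=\Pi_b(v)$ and $H=\nabla^2f(z)$. The map $\Pi_b$ is 1-Lipschitz, so

$$\|x_{t,l}-(z-\gamma lu)\|\le he,\qquad\|z^+-(z-au)\|\le ae .$$

Taylor expansion at $z$ gives

$$v^+=v+\delta(q-\bar hHu-v+\zeta)+\delta E',\qquad q^+=q-aHu+\delta E'',$$

with $\|E'\|+\|E''\|\lesssim\Lambda e+\rho h^2b^2$. The Hessian terms cancel on subtraction, as in [13, 14]:

$$\omega^+=(1-\delta)\omega+\delta\zeta+\delta(E'-E''). \tag{25}$$

Since $\|x_{t,l}-z\|\le hb$, summing the buffer increments now gives $\bar e\le\delta(\|\omega\|+Lhb+\bar e+\sigma/\sqrt\tau)$. With $\delta\Lambda^2\le c$, this implies

$$\Lambda\,\mathbb E_te\le2\big(c\|\omega\|+b+\sigma\sqrt\kappa\big). \tag{26}$$

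Unroll (25). The accumulated noise has second moment at most $\delta\sigma^2/\tau=\kappa\sigma^2$, and $\|\omega_0\|\le\sqrt{2L\Delta}$. Averaging over $t$ and absorbing the term $c\|\omega\|$ of (26), we get

$$\frac1T\sum_{t<T}\mathbb E\big[\|\omega_t\|+e_t\big]\lesssim\frac{\sqrt{L\Delta}}{\kappa K}+b+\sigma\sqrt\kappa+\rho h^2b^2. \tag{27}$$

For any vectors $q$ and $m$ we have $\langle q,\Pi_b(m)\rangle\ge b(\|q\|-b-2\|m-q\|)$. Since $\|z^+-z\|\le ab$ and $aL\le1$, smoothness yields

$$f(z^+)\le f(z)-ab\big(\|q\|-2b-2\|\omega\|-2e\big).$$

Sum over $t$, apply (27), and use $\|\nabla f(y_k)-q_t\|\le Lab\le b$. This proves the general bound.

For the stated choices, $\eta=\kappa\bar h\ge\kappa h/4$, so the first four terms are at most $Cb$. The last term is $\mathcal O(K^{-3/7})$, and $\kappa\tau\Lambda^2=\mathcal O(b)\to0$. ∎

#### Proof of Theorem 5

The case $k=0$ is immediate, so fix $1\le k\le K$. The two coordinates evolve separately. It suffices to prove one of the following:

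- **(a)** the second coordinate of $y_k$ is at least half its initial value;
- **(b)** the first coordinate of $y_k$ has second moment at least $K^{-1/2}/5$.

Under (a), the gradient norm is at least $\sqrt\lambda/2\ge K^{-1/4}/6$. Under (b), the claim follows because any Gaussian $Z$ satisfies

$$\mathbb E|Z|\ge\max\Big\{|\mathbb EZ|,\sqrt{2\operatorname{Var}Z/\pi}\Big\}\ge\sqrt{\mathbb EZ^2/3}.$$

*Case 1: $\alpha=1$ or $\tau=1$.* Here $y_k=x_k$ follows momentum SGD with learning rate $\eta$. Let $\eta_k=\eta(1-\beta^k)$.

Suppose $\eta_k\le K^{-1/2}$. By induction, each of the first $k$ steps decreases the second coordinate by a fraction of its initial value that lies in $[0,\lambda\eta_k]$. Since $k\lambda\eta_k\le1/8$, (a) holds.

Suppose instead that $\eta_k>K^{-1/2}$. The mean $D_j$ of the first coordinate satisfies

$$D_{j+1}=(1+\beta-\eta\kappa)D_j-\beta D_{j-1},\qquad D_0=D_{-1}=1 .$$

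The differences $d_j=D_j-D_{j-1}$ obey the same recursion with $d_0=0$ and $d_1=-\eta\kappa$. They therefore form the response to a unit noise impulse, and the second moment at time $k$ is $D_k^2+\sum_{j\le k}d_j^2$. Expanding, and then using the recursion,

$$d_j^2+d_jd_{j-1}-(D_jd_j-D_{j-1}d_{j-1})=D_{j-1}^2-D_jD_{j-2}=\eta\kappa\beta^{j-1}.$$

Summing over $j=1,\dots,k$ gives

$$\eta_k=\sum_{j=1}^kd_j(d_j+d_{j-1})-D_kd_k\le\frac52\Big(D_k^2+\sum_{j=1}^kd_j^2\Big),$$

so (b) holds.

*Case 2: $\beta=0$ and $\tau\ge2$.* Let $0\le l\le\tau$. On a coordinate with curvature $\mu$, the iterate $y_{t\tau+l}$ equals $r_l(\mu)z_t$ plus independent centered noise, where

$$r_l(\mu)=1-\alpha+\alpha(1-\gamma\mu)^l=1-\eta\mu\sum_{i<l}(1-\gamma\mu)^i .$$

On the first coordinate the noise variance is $s_l=\eta^2\sum_{i<l}(1-\gamma)^{2i}$. We distinguish three ranges.

*(i) $\eta\ge K^{-1/2}$.* Every $u<1$ satisfies $\sum_{i<l}u^{2i}\ge\frac12\sum_{i<l}u^i$. For $u\ge0$ the ratio of the two sums is $(1+u^l)/(1+u)$, and for $u<0$ one drops the odd powers on the right. Hence

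$$s_l\ge\tfrac\eta2\big(1-r_l(1)\big)\ge\tfrac\eta4\big(1-r_l(1)^2\big).$$

By induction over rounds, the second moment never falls below $\min\{1,\eta/4\}$. This gives (b).

*(ii) $\eta<K^{-1/2}$ and $\gamma\lambda\le2$.* Here $|1-r_l(\lambda)|\le\eta\lambda l$. The second coordinate retains a fraction at least $1-\eta\lambda K\ge7/8$ of its initial value, which gives (a).

*(iii) $\gamma\lambda>2$.* Put $B=\gamma-1$ and $j=\min\{k,\tau\}$.

If $\alpha B^j\le2$, then $|1-r_l(\lambda)|\le2\alpha(\lambda B)^j\le4\lambda^j$ for $l\le j$. The second coordinate retains a fraction at least $1-4k\lambda^j$. This is at least $1/2$, because $j\ge2$ unless $k=1$. So (a) holds.

If $\alpha B^j>2$, then $|r_j(1)|\ge1$, which gives (b) for $k\le\tau$. For $k>\tau$ it shows that the first coordinate of every $z_t$ has second moment at least one. Moreover, $s_l\ge\alpha^2B^{2l}\ge(1-r_l(1))^2/4$ for $l\ge1$. The second moment at time $k$ is then at least $\min_r\{r^2+(1-r)^2/4\}=1/5$, so (b) holds. ∎

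## 4. CONCLUSIONS

With momentum in the base optimizer, Lookahead can be tuned to converge on smooth non-convex functions for any fast learning rate and inner loop length. Under a Lipschitz Hessian and only bounded noise variance, its iterates reach small gradients polynomially faster than those of momentum SGD or of Lookahead without momentum.

The faster rates concern the expected gradient norm rather than its square. The lower bound concerns constant hyper-parameters and does not cover further averaging of the iterates. We do not know whether the exponent $6/23$ is tight, or whether $2/7$ can be reached without clipping.

## 5. REFERENCES

[1] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Review*, vol. 60, no. 2, 2018.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

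[3] M. R. Zhang, J. Lucas, G. Hinton, and J. Ba, "Lookahead optimizer: k steps forward, 1 step back," in *NeurIPS*, 2019.

[4] J. Wang, V. Tantia, N. Ballas, and M. Rabbat, "Lookahead converges to stationary points of smooth non-convex functions," in *ICASSP*, 2020.

[5] J. Wang, V. Tantia, N. Ballas, and M. Rabbat, "SlowMo: Improving communication-efficient distributed SGD with slow momentum," in *ICLR*, 2020.

[6] T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, and M. Jaggi, "Taming GANs with Lookahead-Minmax," in *ICLR*, 2021.

[7] D. Pushkin and L. Barba, "Multilayer Lookahead: a nested version of Lookahead," arXiv:2110.14254, 2021.

[8] A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer, "Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration," arXiv:2509.10439, 2025.

[9] A. Agarwala, "High dimensional theory of two-phase optimizers," arXiv:2603.26954, 2026.

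[10] P. Zhou, H. Yan, X.-T. Yuan, J. Feng, and S. Yan, "Towards understanding why Lookahead generalizes better than SGD and beyond," in *NeurIPS*, 2021.

[11] K. Li and Y. Lei, "Generalization and optimization of SGD with Lookahead," arXiv:2509.15776, 2025.

[12] C. Fang, Z. Lin, and T. Zhang, "Sharp analysis for nonconvex SGD escaping from saddle points," in *COLT*, 2019.

[13] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," in *ICML*, 2020.

[14] S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, and N. Le Roux, "Reducing the variance in online optimization by transporting past gradients," in *NeurIPS*, 2019.

[15] W.-J. Jang and S.-H. Lee, "Accelerating LMO-based optimization via implicit gradient transport," arXiv:2605.05577, 2026.

[16] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *ICML*, 2020.

[17] H. Yu, R. Jin, and S. Yang, "On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization," in *ICML*, 2019.

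[18] C. Jin, P. Netrapalli, and M. I. Jordan, "Accelerated gradient descent escapes saddle points faster than gradient descent," in *COLT*, 2018.

[19] E. Lenglart, "Relation de domination entre deux processus," *Annales de l'Institut Henri Poincaré B*, vol. 13, no. 2, pp. 171–179, 1977.
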